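# Walking Through Waypoints on Planar Graphs in Subexponential Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Waypoint Routing Problem asks for a shortest walk from $s$ to $t$ that visits $k$ given vertices and traverses no edge more often than its capacity allows. We show that on undirected planar graphs with arbitrary capacities and polynomially bounded nonnegative integer costs, a randomized algorithm solves the problem in time $2^{O(\sqrt k\log k)}n^{O(1)}$. This running time was known for the uncapacitated case, Subset TSP. With capacities, the best bound we are aware of was $2^kn^{O(1)}$. The proof rests on a structure theorem: an optimal route is covered by $O(k)$ pieces from a polynomial-size family of shortest paths and two-lane flows. A linear-algebraic argument then shrinks this family to $(k\log n)^{O(1)}$ paths.

## 1 Introduction

Does planarity help in finding a shortest route through $k$ waypoints when the edges have capacities? Amiri, Foerster and Schmid [1] introduced this problem and solved it on general graphs in randomized time $2^kn^{O(1)}$. They observed that the much faster planar algorithm of Klein and Marx [2] applies if the route is closed and every capacity is at least two. They also asked for a sharper boundary between the tractable and the intractable cases.

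Unit capacities change the nature of the problem. Without them, a route is assembled from $O(k^2)$ known shortest paths. With them, one part of the route can displace a second, which displaces a third, and two parts can compete for edges an unbounded number of times. We show that these interactions are limited enough for the running time of Klein and Marx to survive.

### 1.1 Model

An instance of the *Waypoint Routing Problem (WRP)* consists of:

1. an undirected $n$-vertex graph with capacities $c(e)\in\mathbb N$ and costs $\omega(e)\in\mathbb N$;
2. a source $s$ and a destination $t$, possibly equal;
3. a set of $k\ge 2$ waypoints.

A *route* is an $s$–$t$ walk that visits all waypoints, in any order, and uses each edge $e$ at most $c(e)$ times. We seek a route of minimum cost.

**Remark I: Reduction to Cycles.** A *cycle instance* $(G,K,w)$ consists of:

- a connected simple graph $G=(V,E)$ of maximum degree three;
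- a matching $K$ containing an edge $e_0$ such that $G-e_0$ is planar;
- positive weights $w$ such that distinct edge sets have distinct weights and every edge is a shortest path.

A *$K$-cycle* is a simple cycle containing $K$. Planar WRP reduces to finding the lightest $K$-cycle in a cycle instance with $|K|\le k+1$ (Lemma 14 in the Appendix).

**Remark II: Isolation.** A cycle instance is *isolated* if the integer parts $w_0=\lfloor w\rfloor$ are positive and polynomially bounded, and the lightest $K$-cycle is the unique minimizer of $w_0$ among the $K$-cycles. For a feasible instance with polynomial costs, the reduction achieves this with probability at least $3/4$. This is our only use of randomness.

### 1.2 Our Contributions

1. **Shortest Walks on Planar Graphs.** For polynomially bounded costs, planar WRP can be solved in randomized time $2^{O(\sqrt k\log k)}n^{O(1)}$ (Theorem 2). The capacities are arbitrary, and $s\neq t$ is allowed. The number of waypoints that can be handled in polynomial time thus grows from $O(\log n)$ to $O((\log n/\log\log n)^2)$. For costs given in binary, we obtain a deterministic algorithm with running time $n^{O(\sqrt k)}$ times a polynomial in the input length (Theorem 3).

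2. **The Structure of Shortest Walks.** In a cycle instance, the optimum is a union of $O(|K|)$ *ladders* (Theorem 1). A ladder is a path or a pair of paths determined by a constant number of vertices, although its two paths may interact arbitrarily often.

### 1.3 A Practical Motivation

In a network whose traffic must pass through a set of middleboxes, a loaded link may have room for only one traversal of a new flow. Such links are exactly what separates WRP from Subset TSP. Planar graphs are a first model of geographically laid out networks. Our results classify the complexity of this case, and the polynomial factors are far too large for direct use.

### 1.4 Related Work

The $2^kn^{O(1)}$ algorithm of [1] builds on the algorithm of Björklund, Husfeldt and Taslaman [3] for shortest cycles through specified elements. Later work on WRP treats structural parameters [4, 5]. The disjoint paths algorithm of Zhao and Xiao [6] yields deterministic polynomial time for each fixed $k$, with exponent $2^{O(k^2)}$.

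On planar graphs, time $2^{O(\sqrt k\log k)}n^{O(1)}$ is known for undirected [2] and directed [7] Subset TSP, where paths may overlap freely. Gahlawat, Rathod and Zehavi [8] achieve it for deciding whether *some* cycle passes through $k$ terminals. They delete irrelevant vertices, which does not preserve lengths. Pattern covering [9] handles weights, but its parameter is the size of the whole solution. A square root in the number of terminals is not automatic: 3-SAT reduces to planar Steiner Tree with linearly many terminals [7]. We know of no earlier bound $2^{O(k^{1-\varepsilon})}n^{O(1)}$ for planar WRP.

We use several known ideas:

- The exchanges in §2.2 are relatives of the 2-opt and double-bridge moves for TSP [10].
- Writing a two-unit flow as a shortest path plus an augmenting path is Suurballe's method [11].
- The determinant sum in §3.1, and the elimination of non-terminals from it, are due to Wahlström [12]. The dimension bound we derive from them is in the spirit of Abhyankar's inequality for valuations [13].
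- Counting the branch points of a union of paths follows Coppersmith and Elkin [14].
- The separators in §3.3 are the Voronoi separators of Marx and Pilipczuk [15]. We prove the version we need.

### 1.5 Paper Organization

Section 2 proves the structure theorem and Section 3 gives the algorithms. Section 4 discusses the exponent, and Section 5 concludes. The reduction to cycle instances is in the Appendix.

## 2 Walking Along Few Ladders

Throughout this section, $(G,K,w)$ is a cycle instance and $C$ is its lightest $K$-cycle. Ladders and their strands are defined in §2.1.

**Theorem 1.** *$C$ is the union of the strands of $O(|K|)$ ladders.*

**Overview.** If a part of $C$ has many shortcuts, then some other part of $C$ blocks them. We show that this happens only in $O(|K|)$ zones, in each of which two parts of $C$ run in opposite directions (§2.2). Every other segment of $C$ can disturb a zone at essentially one place. Between these places, the zone is covered by a constant number of ladders (§2.3).

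### 2.1 Ladder Preliminaries

A *geodesic* is a shortest path of $G$. Geodesics are unique, so two of them share at most one subpath. We write $P[u,v]$ for the subpath of $P$ between $u$ and $v$.

Let $O\subseteq E$, and let $Y$ be a directed geodesic, possibly empty, whose edges lie in $O$. The digraph $D(O,Y)$ contains each edge $e\notin O$ in both directions, at cost $w(e)$. It also contains each edge $e$ of $Y$ against the direction of $Y$, at cost $-w(e)$.

**Definition 1 (Ladder).** A *ladder* is a triple $(O,Y,R)$, where $O$ is a union of at most seven geodesics, $Y$ is as above, and
$$R=E_1H_1E_2\cdots H_{h-1}E_h$$
is a directed path in $D(O,Y)$. The *excursions* $E_i$ are nonempty paths with no edge in $O$. The *holes* $H_i$ are nonempty subpaths of $Y$. Writing $\ell(u,v)$ for the cost of $R[u,v]$, we require:

- **(L1)** The holes appear along $Y$ in the order $H_1,\dots,H_{h-1}$. The subpath of $Y$ between $H_i$ and $H_{i+1}$ is called a *link*; it joins the end of $E_i$ to the start of $E_{i+2}$. The excursions and links form two vertex-disjoint paths (one if $h=1$), called the *strands*.
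- **(L2)** $R$ is a cheapest walk between its ends in $D(O,Y)$.
- **(L3)** Let $u_1,u_2,u_3$ lie on $R$ in this order, with $u_2$ on an excursion. Then every path in $G-O$ from $u_2$ to $V(O)\setminus V(Y)$ has weight at least $\min\{\ell(u_1,u_2),\ell(u_2,u_3)\}$.

```
  ---E1---+       +--------E3---------+
          |       |                   |
Y:  o.....o=======o.....o=======o.....o
    |                   |       |
    +--------E2---------+       +---E4---
```
*Figure 1. A ladder. $Y$ runs from left to right. Holes are dotted and links are doubled.*

Every geodesic is a ladder, with $O=\emptyset$. Reversing both $Y$ and $R$ gives a ladder again.

In $D(O,Y)$ no cycle has cost zero, and distinct paths with the same ends have distinct costs. Hence $R[u,v]$ is the *unique* cheapest $u$–$v$ walk. In particular, there are $n^{O(1)}$ ladders, and they can be listed in polynomial time with the Bellman–Ford algorithm.

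The next two lemmas are needed only in Section 3.

**Lemma 1.** *Consider a ladder.*

*(a) If $u$ precedes $v$ on a strand $P$ and both lie on excursions, then $w(P[u,v])\le \ell(u,v)$. The inequality is strict if $R[u,v]$ contains a hole.*

*(b) The excursion edges that lie on a given geodesic form $O(1)$ subpaths of excursions.*

*Proof.* (a) The holes $H_i,H_{i+1}$ and the link between them form a geodesic with the same ends as $E_{i+1}$. So $H_iE_{i+1}H_{i+1}$ costs more than the link weighs. Sum this over the links of $P[u,v]$.

(b) Deleting $O$ splits the geodesic into $O(1)$ geodesics. Take one of them, $Q$, and a strand $P$. Let $u$ and $v$ be the first and last vertices of excursions of $P$ that lie on $Q$. By (L2) and (a),
$$w(Q[u,v])\ge\ell(u,v)\ge w(P[u,v])\ge w(Q[u,v]).$$
So $P[u,v]=Q[u,v]$, and this path lies in a single excursion. ∎

**Lemma 2 (Two ladders).** *Let $(O,Y,R)$ and $(O',Y',R')$ be ladders. Their common excursion edges are covered by $O(1)$ common subpaths of $R$ and $R'$, on each of which the two ladders have the same excursion edges.*

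*Proof.* Apart from $O(1)$ edges, $Y'$ splits into $O(1)$ subpaths of three types:

- *off*: it has no edge in $O$;
- *in*: it is contained in $Y$;
- *out*: all its vertices lie in $V(O)\setminus V(Y)$.

Delete from $R'$ the excursion edges in $O$, the holes contained in none of these subpaths, and the first hole in each subpath. By Lemma 1(b), $O(1)$ *stretches* remain. The holes and links of a stretch lie in a single subpath, whose type the stretch inherits. Split $R$ in the same way.

Fix a stretch of $R$ and a stretch of $R'$. A hole edge of one is never an excursion edge of the other. So it suffices to show that at most 16 components of their intersection contain an excursion edge.

Suppose there are 17, and choose in each an end of such an edge. Five of these vertices lie on the same pair of strands. By the Erdős–Szekeres theorem, three of the five, $u_1,u_2,u_3$, appear in this order on $R$ and in this or the reverse order on $R'$. For $i=1,2$, let $\ell_i$ and $\ell_i'$ be the costs of $R$ and $R'$ between $u_i$ and $u_{i+1}$. These two subpaths differ, since $u_i$ and $u_{i+1}$ lie in different components.

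We claim that $\ell_i'>\min\{\ell_1,\ell_2\}$. Let $P'$ be the part of the second ladder's strand between $u_i$ and $u_{i+1}$.

If $R'$ has no hole between these vertices, then $P'$ avoids $O$ and has weight $\ell'_i$. Uniqueness in (L2) gives $\ell_i<\ell_i'$. Otherwise $w(P')<\ell_i'$ by Lemma 1(a), and we distinguish the type of the stretch of $R'$.

- *Off.* Then $P'$ avoids $O$, so $\ell_i\le w(P')<\ell_i'$.
- *In.* Reversing the second ladder if necessary, assume that $Y'$ and $Y$ agree in direction. If $R'$ visits $u_i$ first, then $R'[u_i,u_{i+1}]$ is a walk of cost $\ell_i'$ in $D(O,Y)$. Otherwise $P'$, traversed backwards, is a $u_i$–$u_{i+1}$ walk in $D(O,Y)$ of cost at most $w(P')$. Either way $\ell_i<\ell_i'$.
- *Out.* Starting from $u_2$, the path $P'$ reaches $V(O)\setminus V(Y)$ without using an edge of $O$. By (L3), $\min\{\ell_1,\ell_2\}\le w(P')<\ell_i'$.

Thus $\min\{\ell'_1,\ell'_2\}>\min\{\ell_1,\ell_2\}$. Exchanging the two ladders gives the opposite inequality, a contradiction. ∎

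### 2.2 Rungs and Zones

The *segments* are the components of $C-K$. A path is *free* if it uses no edge of $C$. Since degrees are at most three, the inner vertices of a free path are not on $C$. The optimality of $C$ gives:

> **(S)** A subpath of a segment is the lightest path between its ends that avoids $K$ and all other segments.

The *territory* of a subpath of $C$ is the set of vertices whose nearest vertex of $C$ lies on that subpath. Given a partition of $V(C)$ into subpaths of segments, call two parts *neighbors* if an edge outside $K$ joins their territories. Territories are connected in the planar graph $G-K$. Therefore:

> **(P)** The number of neighboring pairs is at most three times the number of parts.

Direct $C$, and identify each segment with a real interval by arc length. Let $(a,b)$ be an ordered pair of neighboring segments. A *rung* of $(a,b)$ is a free path $P$ from a vertex $p\in a$ to a vertex $q\in b$. We call $p$ and $q$ its *feet*. Its *interval* is $[p-w(P),\,p+w(P)]$.

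Apply the greedy algorithm for piercing intervals. It gives rungs $P_1,\dots,P_N$ with pairwise disjoint intervals, and one *mark* in each of these intervals, such that the interval of every rung of $(a,b)$ contains a mark. Let $p_i,q_i$ be the feet of $P_i$, with $p_1<\dots<p_N$.

When we discuss the pair $(a,b)$, we direct $a$ along $C$ and $b$ against $C$. Thus one arc of $C$ joins the starts of $a$ and $b$, and another joins their ends. Let $D_{ab}$ be the digraph that contains every edge $e\notin C$ in both directions at cost $w(e)$, and every edge $e$ of $a\cup b$ backwards at cost $-w(e)$.

For $i<j$, *switching* at $P_i,P_j$ means replacing $a[p_i,p_j]$ and $b[q_i,q_j]$ by $P_i$ and $P_j$. It lowers the weight, because the two intervals are disjoint.

**Lemma 3 (Rungs).**

*(a) The $P_i$ are vertex-disjoint, and $q_1,\dots,q_N$ appear in this order on $b$.*

*(b) A free path $Q$ meets at most two rungs $P_i$ with $w(P_i)\ge w(Q)$.*

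*(c) $D_{ab}$ has no negative cycle.*

*Proof.* (a) If $P_i$ met $P_j$, their union would contain a free $p_i$–$p_j$ path violating (S). If $q_j$ preceded $q_i$ for some $i<j$, switching would give a single cycle, and hence a lighter $K$-cycle.

(b) Suppose $Q$ meets $P_i,P_j,P_l$ with $i<j<l$. By (S),
$$w(P_i)+w(Q)+w(P_l)\ge p_l-p_i>w(P_i)+2w(P_j)+w(P_l).$$
So $w(Q)>w(P_j)$.

(c) View $a\cup b$ as a flow of value two. Augmenting along a negative cycle gives two edge-disjoint paths of smaller total weight from the starts of $a,b$ to their ends. They avoid $K$ and the other segments, and they are vertex-disjoint by the degree bound. Whichever start is joined to whichever end, the two remaining arcs of $C$ complete them to a lighter $K$-cycle. ∎

**Lemma 4 (Guards).** *Let $i'<i<j<j'$, and let $d\ne a,b$ be a segment. Let $W$ be a path in $D_{ab}$ between two distinct vertices $x,y$ of $d$. Suppose that $W$ avoids $P_{i'},P_i,P_j,P_{j'}$ and meets $a\cup b$ only inside $a[p_i,p_j]\cup b[q_i,q_j]$. Then $W$ costs at least $w(d[x,y])$.*

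*Proof.* Suppose that $W$ runs from $x$ to $y$ and costs less. Removing $a[p_i,p_j]$ and $b[q_i,q_j]$ from $C$ leaves a left arc from $p_i$ to $q_i$ and a right arc from $p_j$ to $q_j$. By symmetry, let $d$ lie on the left arc. Removing $d[x,y]$ splits this arc into paths $A\supseteq a[p_{i'},p_i]$ and $B\supseteq b[q_{i'},q_i]$.

Augment the flow $a[p_i,p_j]\cup b[q_i,q_j]$ along $W$. This yields three edge-disjoint paths from $\{p_i,q_i,x\}$ to $\{p_j,q_j,y\}$. Together with $A$, $B$ and the right arc, they form disjoint cycles that contain $K$ and are lighter than $C$ in total.

The ends of the right arc are joined to vertices of $\{p_i,q_i,x\}$, which are ends of $A$ or $B$. So either there is one cycle, or there are two, containing $A$ and $B$ respectively. In the second case, switching at $P_{i'},P_i$ merges them and lowers the weight further. Both cases contradict the choice of $C$. ∎

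If $N>56$, the pair $(a,b)$ has a *zone* $a^\circ\cup b^\circ$. Here $a^\circ$ is the subpath of $a$ on the vertices strictly between the intervals of $P_{28}$ and $P_{N-27}$, and $b^\circ=b[q_{28},q_{N-27}]$.

**Lemma 5.** *Every vertex lies in at most two zones.*

*Proof.* Suppose that a vertex $z$ lies in the zones of two pairs that differ as unordered pairs. Fix a direction of the segment containing $z$. For each of the two pairs, consider the 14th-last foot of its chosen rungs on this segment. Let $(a,b)$ be a pair for which this foot comes last.

The 15th-last to 28th-last feet of the other pair do not precede $z$. So they lie strictly between the feet of $P_{14}$ and $P_{N-13}$. Their 14 rungs join the segment of $z$ to a segment $d\neq a,b$.

Consider the intersecting pairs formed by one of these 14 rungs and one of the 28 rungs $P_1,\dots,P_{14},P_{N-13},\dots,P_N$. Charge each pair to its lighter member. By Lemma 3(b), there are at most $2(14+28)=84$ pairs. So two of the 14 rungs, $Q$ and $Q'$, together meet at most 12 of the 28. Hence they avoid two of the first 14 rungs $P_i$ and two of the last 14.

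Let $W$ run from $d$ along one of $Q,Q'$, then backwards along the segment of $z$, and then along the other rung back to $d$. The intervals of $Q$ and $Q'$ are disjoint, so $W$ costs less than the weight of the subpath of $d$ between its ends. This contradicts Lemma 4. ∎

Cut the segments at the ends of all paths $a^\circ$ and $b^\circ$. By (P), this partitions $V(C)$ into $O(|K|)$ parts. A segment $d\ne a,b$ *borders* the zone of $(a,b)$ if one of its parts is a neighbor of a part of the zone. By (P) and Lemma 5:

> **(B)** There are $O(|K|)$ pairs consisting of a zone and a segment that borders it.

### 2.3 Inside a Zone

**Lemma 6.** *If $\nu$ segments border the zone of $(a,b)$, then $a^\circ$ is covered by $O(\nu+1)$ ladders whose strands lie in $C$.*

*Proof.* **Step 1: One cut per bordering segment.** Obtain $\Gamma^\circ$ from $G$ by deleting the vertices of $P_1,P_2,P_{N-1},P_N$ and the vertices of $C$ outside the zone. Call a walk in $D_{ab}$ *inner* if all its vertices, except possibly its ends, lie in $\Gamma^\circ$.

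Let $d$ border the zone. The vertices of $a^\circ$ that can be reached from $d$ by a negative inner walk form a prefix of $a^\circ$. Those from which $d$ can be reached by such a walk form a suffix. The prefix and the suffix are disjoint. Otherwise we get a negative inner walk from $d$ to $d$, which by Lemma 3(c) contains a negative path with the same, distinct, ends. This contradicts Lemma 4.

Hence, deleting at most $\nu$ edges cuts $a^\circ$ into subpaths $a[\alpha,\beta]$ with the following property.

> **(1)** For each bordering segment $d$, there is no negative inner walk from $d$ to $\alpha$, or there is none from $\beta$ to $d$.

Single edges are ladders. So it suffices to cover one such subpath, with $\alpha<\beta$, by $O(1)$ ladders.

**Step 2: Potentials.** Let $F=a[\alpha,\beta]\cup b^\circ$, and obtain $\Gamma$ from $\Gamma^\circ$ by deleting the remaining vertices of $a^\circ$. With distances taken in $D_{ab}$ restricted to $V(\Gamma)$, put
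$$f(v)=-\operatorname{dist}(v,\alpha),\qquad g(v)=-\operatorname{dist}(\beta,v),\qquad r=\min\{f,g\}.$$
The value $-\infty$ is allowed. On $a[\alpha,\beta]$ we have $r\ge0$.

Call a vertex *left* if $D_{ab}$ has a walk of cost at most $0$ from $\alpha$ to it. Call it *right* if there is such a walk from it to $\beta$. Every vertex of the four deleted rungs is left or right, and so is every vertex of $a\cup b$ that is not an inner vertex of $F$. Indeed, on the left side one walks backwards along $a$, then if necessary along a rung $P_i$ with $i\le28$, and then backwards along $b$. The right side is symmetric. By Lemma 3(c), $r\le0$ at the four ends of $F$.

By Lemma 3(c), $F$ is a minimum-cost flow in $\Gamma$ for unit capacities. Let $Z$ be the shortest path in $\Gamma$ from the start to the end of $b^\circ$. Let $R$ be the cheapest $\alpha$–$\beta$ path in the residual graph of $Z$ in $\Gamma$, and let $\Delta$ be its cost. Augmenting $Z$ along $R$ gives a minimum-cost flow, which equals $F$ by uniqueness.

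As before, $R$ alternates between excursions and holes, the holes being the components of $Z-E(F)$ that contain an edge. An excursion never leads to an earlier vertex of $Z$, since walking back along $Z$ would be cheaper. So the holes appear in the same order on $R$ and on $Z$.

The reverse of $R$ is a cheapest $\beta$–$\alpha$ path in the residual graph of $F$. Otherwise augmenting $F$ would give a path lighter than $Z$. So for $v$ on $R$, the values $f(v)$ and $g(v)$ are the costs of $R[\alpha,v]$ and $R[v,\beta]$, and $f(v)+g(v)=\Delta$. Together with the triangle inequality, this gives:

> **(2)** Along each edge $e$ of $Z$, $f$ increases and $g$ decreases by at least $w(e)$, with equality on holes. Across each edge $e$ of $\Gamma$ outside $Z\cap F$, both change by at most $w(e)$.

Let $Z^+$ be the subpath of $Z$ from its first to its last vertex $v\in F$ with $r(v)\ge0$. It is empty if there is no such vertex. By (2), $r\geq 0$ on all of $Z^+$. Let $J$ be the set of edges of $Z\cap F$ with an end on $Z^+$.

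**Step 3: Short walks stay inside.**

**Claim.** *A walk in $G$ that starts at $v\in F$, avoids $J$ and has weight less than $r(v)$ stays in $\Gamma$ and uses no edge of $Z\cap F$. In particular, $f$ and $g$ change along it by at most its weight.*

*Proof of the Claim.* Consider the first offending edge. Up to that edge, $r$ exceeds the remaining weight of the walk, by (2). If the edge is in $Z\cap F$, then it starts on $Z^+$ and belongs to $J$, which is excluded. So the edge leaves $\Gamma$.

Let $v'$ be the last vertex of $F$ before it. Let $Q$ be the lightest path without edges of $F$ from $v'$ to a vertex outside $\Gamma$, and let $q$ be its last vertex. Then $w(Q)<r(v')$. We have $r>0$ on $Q-q$, so $Q$ contains no end of $F$, and hence $Q$ is free. Since $w(Q)<f(v')$ and $w(Q)<g(v')$, there are negative inner walks from $q$ to $\alpha$ and from $\beta$ to $q$.

By Lemma 3(c), $q$ is then neither left nor right. So $q$ lies on a segment $d\ne a,b$. For each vertex of $Q$, the nearest vertex of $C$ is in $F$ or equals $q$, since otherwise $Q$ could be shortened. Thus $d$ borders the zone, contradicting (1). ⊣

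**Step 4: The two halves of $Z^+$ are geodesics.** For $v\in F$ on $Z^+$, let $\delta(v)$ be the distance along $Z^+$ from $v$ to the nearer end. By (2), $\delta(v)\le r(v)$.

We show that a walk from $v$ of weight less than $\delta(v)$ stays in $\Gamma$. Otherwise, let $v'$ be its last vertex in $V(F)\cap V(Z)$ before it first leaves $\Gamma$. The part up to $v'$ weighs at least $w(Z[v,v'])$. So $v'$ is on $Z^+$, and the part from $v'$ up to the exit weighs less than $\delta(v')\le r(v')$. This part avoids $J$, contradicting the Claim.

As $Z$ is a shortest path in $\Gamma$, its subpath from $v$ to the nearer end of $Z^+$ is therefore a geodesic of $G$.

Consecutive vertices of $F$ on $Z^+$ are joined by an edge of $F$ or by a hole. Remove the edge or hole at which $Z^+$ passes from its first half to its second. Also remove the one at which it passes from $f\le g$ to $f>g$. At most three geodesics $Y_i$ remain, all with ends in $F$. Each is *lower*, meaning $f\le g$ throughout, or *upper*, meaning $f>g$ throughout.

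Put $O=J\cup\bigcup_iE(Y_i)$. At most four edges of $J$ lie outside the $Y_i$, so $O$ is a union of at most seven geodesics.

**Step 5: The ladders.** Call $f(v)$ the *level* of $v$. The *thresholds* are $0$, $\Delta/2$, $\Delta$, and the values $f(v)$ and $\Delta-g(v)$ for all ends $v$ of the $Y_i$. Delete from $R$ every hole and every excursion edge whose closed range of levels contains a threshold. Levels increase strictly along $Z$ and along both paths of $F$, so these are $O(1)$ deletions.

Trim holes from the ends of the remaining subpaths, and keep those that have an edge and whose levels lie in $(0,\Delta)$. We show that each kept subpath $R^*$ gives a ladder. Assume that its levels lie in $(0,\Delta/2)$. The other case is symmetric, with $g$ in place of $f$ and all directions reversed.

Let $Y$ be the lower $Y_i$ whose range of levels contains that of $R^*$. If there is none, let $Y$ be empty. The ends of a hole of $R^*$ satisfy $0<f<g$, and the hole contains no threshold, so it lies in $Y$. Hence $R^*$ is a path in $D(O,Y)$, (L1) holds, and the strands lie in $F$.

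For (L2), it suffices to show that every walk in $D(O,Y)$ between the ends of $R^*$ costs at least the increase in $f$. Split the walk into backward edges of $Y$ and walks in $G-O$. The backward edges satisfy this inequality by (2).

Now take a walk in $G-O$ from $u$ to $v$, where each of $u,v$ is on $Y$ or is an end of $R^*$. Suppose it weighs less than $f(v)-f(u)$. If $v$ is inside a hole, extend the walk along $Y$ to the end of that hole. By (2) this preserves the inequality, and the walk still avoids $J$. So we may assume $v\in F$. Since $f(v)-f(u)\le f(v)=r(v)$, the Claim applies to the reversed walk and gives a contradiction.

For (L3), suppose that a path in $G-O$ from $u_2$ to $z\in V(O)$ weighs less than both $f(u_2)-f(u_1)$ and $f(u_3)-f(u_2)$. The Claim applies, and yields
$$0<f(u_1)<f(z)<f(u_3)<\Delta/2<g(u_3)<g(z).$$
So $z$ lies on a lower $Y_i$ whose range of levels meets that of $R^*$. By the choice of the thresholds, this $Y_i$ is $Y$.

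**Step 6: Coverage.** An edge of $a[\alpha,\beta]$ outside $Z$ is an excursion edge with levels in $[0,\Delta]$. It lies in a kept subpath or is one of the $O(1)$ deleted edges.

A maximal subpath of $a[\alpha,\beta]\cap Z$ lies between two consecutive holes. It is a link of a kept subpath unless the part of $R$ from the edge before the first hole to the edge after the second was affected by a deletion, or does not exist. This happens $O(1)$ times. Each exceptional subpath lies in $Z^+$ and is therefore a union of $O(1)$ geodesics. ∎

### 2.4 Proof of Theorem 1

By Lemma 6 and (B), all paths $a^\circ$ together are covered by $O(|K|)$ ladders.

Now select the following points: all marks of pairs without a zone, the first and last 28 marks of every pair with a zone, and the two ends of the real interval defining each $a^\circ$. Remove from $C$ the edges of $K$ and the edges that contain a selected point. These are $O(|K|)$ edges, each of which is a ladder.

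Consider a remaining subpath $a[\alpha,\beta]$ of a segment $a$. If it is not contained in any $a^\circ$, then it contains no mark of any pair $(a,b)$. Hence it contains no interval of a rung of such a pair.

We claim that each vertex $v$ of this subpath has distance at least $\min\{v-\alpha,\beta-v\}$ from all other segments. Otherwise, take a shortest path from $v$ to the nearest vertex $q$ of another segment $b$. By (S), it reaches no end of $a$. Its part after its last vertex $p\in a$ is thus a free path $P$, and
$$|v-p|+w(P)<\min\{v-\alpha,\beta-v\}.$$
Each vertex of $P$ is in the territory of $a$ or has $q$ as its nearest vertex of $C$. So $a$ and $b$ are neighbors, and $P$ is a rung with its interval inside $[\alpha,\beta]$. This is a contradiction.

By this claim and (S), the subpath from any such $v$ to the nearer of $\alpha,\beta$ is a geodesic. So $a[\alpha,\beta]$ is the union of two geodesics and at most one edge. ∎

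## 3 Walking Through Waypoints on Planar Graphs

**Theorem 2.** *On undirected planar graphs with arbitrary capacities and polynomially bounded nonnegative integer costs, WRP can be solved by a randomized algorithm in time $2^{O(\sqrt k\log k)}n^{O(1)}$. The algorithm outputs only valid routes. If a route exists, it outputs a shortest one with probability at least $3/4$.*

**Corollary 1.** *On such instances, a shortest route through $O((\log n/\log\log n)^2)$ waypoints can be found in randomized polynomial time.*

**Theorem 3.** *On undirected planar graphs with arbitrary capacities and nonnegative integer costs given in binary, WRP can be solved deterministically in time $n^{O(\sqrt k)}$ times a polynomial in the input length.*

**Overview.** Theorem 1 and planar separators (§3.3) already give Theorem 3. For Theorem 2 we must replace the $n^{O(1)}$ ladders by far fewer candidates, without knowing $C$. We first compute a linear space of dimension $O(k^2)$ that contains the incidence vector of $C$ (§3.1). We then combine this space with the way ladders intersect (§3.2).

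Below, $m=O(|K|)$ denotes the bound of Theorem 1. In §3.1 and §3.2 the instance is isolated.

### 3.1 A Small Linear Space

**Lemma 7.** *In polynomial time one can compute a subspace $L\subseteq\mathbb F_2^E$ of dimension at most $\rho=4|K|^2+1$ that contains the incidence vector of $C$.*

*Proof.* Take a variable $X_e$ for each $e\in E\setminus K$, and work in characteristic two. Let $A$ be the symmetric $V\times V$ matrix with unit diagonal, with $A_{uv}=X_e$ for $e=uv\in E\setminus K$, and with zeros elsewhere.

Let $\sigma$ range over the orientations of $K$ that give $e_0$ a fixed direction. Obtain $A_\sigma$ by deleting the rows of the tails and the columns of the heads. Put $\Phi=\sum_\sigma\det A_\sigma$.

The terms of $\Phi$ correspond to partitions of $V$ into single vertices, doubled edges and directed cycles of length at least three, where the cycles contain $K$ and traverse $e_0$ in the fixed direction. If some of these cycles avoid $e_0$, reverse the one among them that contains the smallest vertex. This pairs up equal terms, which cancel. Hence
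$$\Phi=\sum_{C'}\ \sum_{M}\ \prod_{e\in C'\setminus K}X_e\prod_{e\in M}X_e^2,\tag{3}$$
where $C'$ ranges over the $K$-cycles and $M$ over the matchings of $G-V(C')$.

Let $T$ be the set of ends of $K$, and let $I=V\setminus T$. By the same cancellation, $\det A_{II}$ is a sum of squares of monomials with constant term $1$. So all its partial derivatives vanish.

Consider the Schur complement $B=A_{TT}-A_{TI}A_{II}^{-1}A_{IT}$. Then $\Phi=\det A_{II}\cdot\Psi(B)$, where $\Psi$ is a sum of minors. By the chain rule,
$$X_e\frac{\partial\Phi}{\partial X_e}=\det A_{II}\sum_{u,v\in T}\frac{\partial\Psi}{\partial B_{uv}}(B)\cdot X_e\frac{\partial B_{uv}}{\partial X_e}.$$

Now substitute $X_e=\tau^{w_0(e)}$. Let $y$ be the vector with entries $y_e=\Phi^{-1}X_e\,\partial\Phi/\partial X_e$. By isolation, the lowest term of (3) comes only from $C'=C$ and $M=\emptyset$. So $\Phi\neq0$, no $y_e$ has a pole at $\tau=0$, and $y(0)$ is the incidence vector of $C\setminus K$. By the chain rule, $y$ lies in the $\mathbb F_2(\tau)$-span of the $4|K|^2$ vectors $(X_e\,\partial B_{uv}/\partial X_e)_e$.

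These spanning vectors can be computed in polynomial time, using $\partial(A_{II}^{-1})=-A_{II}^{-1}(\partial A_{II})A_{II}^{-1}$. Apply Gauss–Jordan elimination to them row by row, always pivoting on an entry of least order at $\tau=0$. The resulting basis has no poles at $0$ and contains an identity submatrix. Its entries are ratios of minors, so their degrees remain polynomial.

The coefficients of $y$ in this basis are entries of $y$. So $y(0)$ lies in the span of the basis vectors evaluated at $\tau=0$. Extend these vectors by zeros on $K$, and add the incidence vector of $K$. ∎

We use $L$ through the following observation.

**Lemma 8 (Sparse vectors).** *Let the coordinates of a given linear space of dimension at most $\rho'$ be partitioned into groups. For any $j$, one can compute in polynomial time at most $j\rho'$ groups with the following property. Every vector of the space that is nonzero on at most $j$ groups is zero outside the computed groups.*

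*Proof.* Perform $j$ rounds. In each round, remove at most $\rho'$ groups whose coordinates, viewed as linear forms on the space, span all coordinates still present. A vector that is nonzero on a group that is never removed is also nonzero on a removed group of each round. It is then nonzero on $j+1$ groups. ∎

### 3.2 Few Candidate Paths

Call a set *small* if it has $(|K|\log n)^{O(1)}$ elements.

**Lemma 9 (Cover).** *In polynomial time one can compute a small set of ladders whose strands cover $C$.*

*Proof.* We maintain a set $U$ of edges, initially $E$, such that each edge of $C$ is in $U$ or on a chosen ladder.

If the strands of some ladder contain at least $|U|/(2\rho m)$ edges of $U$, choose that ladder and remove these edges from $U$. Otherwise Theorem 1 gives $|E(C)\cap U|<|U|/(2\rho)$. Lemma 8, applied to the projection of $L$ onto $U$ with singleton groups, then lets us discard half of $U$.

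After $O(\rho m\log n)$ rounds, $U$ is empty. ∎

The union of these ladders can still have very many branch vertices. The next lemma removes the need to make decisions at most of them.

**Lemma 10 (Atoms).** *In polynomial time one can compute a small set $S\subseteq V$ containing the ends of $e_0$, and a small set of paths called atoms, with the following properties. Each atom meets $S$ exactly in its ends. Each arc of $C$ between consecutive vertices of $S$ is an atom.*

*Proof.* Consider a ladder from Lemma 9, with excursions $E_1,\dots,E_h$. For $1<i<h$, *cell* $i$ consists of $E_{i-1},E_i,E_{i+1}$ and the link from $E_{i-1}$ to $E_{i+1}$. Call $i$ *irregular* if $C$ contains an edge of $E_i$ but does not contain all of cell $i$.

*There are $O(m)$ irregular indices.* Let $\Lambda'$ be one of the $m$ ladders of Theorem 1. Its links lie on a geodesic, so by Lemma 1(b) they share edges with $O(1)$ excursions $E_i$. Its excursions share edges with the $E_i$ only within the $O(1)$ common subpaths of Lemma 2.

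Such a subpath contains $E_{i-1}H_{i-1}E_iH_iE_{i+1}$ for all but four of the $E_i$ with which it shares an edge. In that case $H_{i-1}$ and $H_i$ are consecutive holes of $\Lambda'$. The link between them is the geodesic from the end of $E_{i-1}$ to the start of $E_{i+1}$ in both ladders. So cell $i$ lies on the strands of $\Lambda'$, and hence in $C$.

*The irregular indices can be located.* For $x\in L$, form the vector with coordinates $x_e(1+x_{e'})$, for all $i$, all edges $e$ of $E_i$ and all edges $e'$ of cell $i$. Group the coordinates by $i$. These vectors lie in a space of dimension at most $\rho(\rho+1)$, spanned by the corresponding products of a basis vector of $L$ with a basis vector of $L$ or the all-ones vector.

For the incidence vector of $C$, the nonzero groups are exactly the irregular indices. So Lemma 8 gives a small set of *special* indices containing all irregular ones. Declare $1$ and $h$ special as well.

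*The atoms.* From each ladder of Lemma 9, collect two kinds of paths:

- its *plain* paths are its geodesic $Y$ and its special excursions;
- its *long* paths are, for consecutive special indices $i<j$ with $j\ge i+2$, the two strands formed by $E_i,\dots,E_j$ and the links between them.

Suppose $C$ contains an edge of a non-special excursion. Then it contains the cell of that excursion. By induction it contains all cells between the surrounding special indices, and thus both long paths. So every edge of $C$ lies on a plain path, or on a long path that is contained in $C$.

By Lemmas 1(b) and 2, any two plain paths share $O(1)$ maximal subpaths with at least one edge. A vertex of degree three in the union of the plain paths is an end of a plain path or of such a subpath. So the set of these vertices is small.

Let $S$ consist of these vertices, the ends of all plain and long paths, and the ends of $e_0$. The atoms are the subpaths of plain and long paths between consecutive vertices of $S$.

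Take an arc of $C$ between consecutive vertices of $S$. If it has an edge on a long path contained in $C$, then it is a subpath of that long path. Otherwise it lies in the union of the plain paths, and by the choice of $S$ it follows a single one of them. ∎

The cycle $C$ may consist of far more than $|K|$ atoms. We now merge them, keeping the family small.

**Lemma 11 (Candidates).** *In polynomial time one can compute a small family $\mathcal B$ of paths in $G-e_0$ such that $C-e_0$ is a concatenation of $O(|K|)$ members of $\mathcal B$.*

*Proof.* Let $\mathcal B$ consist of the atoms and of those subpaths of strands of *arbitrary* ladders that are concatenations of atoms. Omit the paths that contain $e_0$. Since all ladders can be listed, $\mathcal B$ is computable in polynomial time.

Each strand from Theorem 1 contains a run of consecutive atoms of $C$ and shares edges with at most two further atoms of $C$. So $O(m)$ members of $\mathcal B$ cover $C-e_0$. Shortening them by whole atoms makes the cover a concatenation.

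It remains to bound $|\mathcal B|$. Let $S'$ consist of $S$ and, for any two atoms leaving a common end, the vertex where they first diverge. Let $T$ be the set of edges incident with $S'$. It is small.

Consider a member $Q$ that comes from a ladder $(O,Y,R)$, and direct it along its strand. Its *signature* consists of:

1. the first vertex, the first edge and the last vertex of $Q$;
2. the set of excursion edges of the ladder that lie in $T$;
3. the set of edges of $Y$ that lie in $T$, with their directions.

*The signature determines $Q$.* Suppose that $Q\neq Q'$ have the same signature. They enter some vertex $v$ along a common initial path and leave it by edges $e\neq e'$. Then $v\in S'$, so $e,e'\in T$.

If $e$ were an excursion edge of the first ladder, it would be one of the second. The strands of the second ladder would then have three edges at $v$. So $e$ lies on a link, and is an edge of $Y$ directed out of $v$. The same holds for $e'$ in the second ladder, and hence by item 3 in the first. This is impossible.

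*The set of signatures is small.* This is clear for item 1. Item 3 is determined by its first and last directed edge, since $Y$ is a geodesic.

For item 2, suppose that the sets of excursion edges of ladders shatter a set $T_0\subseteq T$. Then some ladder has all of $T_0$ on its excursions. Order $T_0$ along the path $R$ of this ladder. By Lemma 2, the excursions of any other ladder cut out a union of $O(1)$ intervals of this order. Since every second element of $T_0$ must be cut out by some ladder, $|T_0|=O(1)$. By the Sauer–Shelah lemma [16], item 2 takes $|T|^{O(1)}$ values. ∎

### 3.3 Assembling the Route

Triangulate a drawing of $G-e_0$ to obtain $G^+$, with positive weights under which distinct paths have distinct weights.

Let $U$ be a set of triangles, and assign to each corner of each of them a path, its *owner*. The resulting *barrier* is the plane graph consisting of the owners, the shortest path from each corner to its owner, and a star inside each triangle of $U$ joining its three corners.

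**Lemma 12 (Separators, after [15]).** *Given a family of $N$ paths in $G^+$, one can compute in polynomial time a list of $O(N^9)$ triangles with the following property. For every subfamily $\mathcal F$ of $j\ge3$ vertex-disjoint paths, there is a barrier, with a set $U$ of at most $4\sqrt j$ listed triangles and with owners in $\mathcal F$, such that:*

- *it has at most $3|U|+1$ faces and avoids all other members of $\mathcal F$;*
- *its faces can be colored with two colors so that each color contains at most $2j/3$ members of $\mathcal F$.*

*Proof.* The *spoke* of a vertex is its shortest path to the union of $\mathcal F$. The paths of $\mathcal F$ and all spokes form a spanning forest with $j$ trees. The duals of the remaining edges form a connected plane graph with $j$ faces, one for each tree.

Repeatedly delete vertices of degree one from this graph, and then suppress vertices of degree two. We obtain a connected cubic plane multigraph $\mathcal V$. By Euler's formula it has $2j-4$ vertices, which we call *branch triangles*.

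*The list.* The dual of a non-forest edge survives the deletions exactly in two cases: its ends lie in different trees, or the cycle that it closes in its tree has another member of $\mathcal F$ on each side.

Given a branch triangle, take the members whose trees contain its corners. Add two such witnesses for each side of the triangle that needs them. In this subfamily of at most nine paths, the spokes of the corners and the closed cycles are unchanged. So the triangle is still a branch triangle. We therefore list the branch triangles of all disjoint subfamilies with at most nine members.

*The barrier.* Assign each member of $\mathcal F$ to one branch triangle on its face. The planar separator theorem [17] partitions $V(\mathcal V)$ into $A,B,U$ such that $|U|\le4\sqrt j$, no edge joins $A$ to $B$, and each of $A,B$ is assigned at most $2j/3$ members.

Let the owner of a corner be the member in its tree. The barrier is a subforest together with $|U|$ stars, so it has at most $3|U|+1$ faces. It avoids all non-owners. The face of $\mathcal V$ around a non-owner has no vertex in $U$, so all its vertices lie in $A$ or all lie in $B$. It remains to show that non-owners in the same face of the barrier belong to the same side.

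Consider the radial graph of $\mathcal V$, which joins each branch triangle to its three incident faces. Draw each radial edge from the center of the triangle to a corner, then closely along the spoke, and then along the member of $\mathcal F$ to a fixed point on it. The radial edges at $U$ can thus be drawn arbitrarily close to the barrier.

A curve that joins two non-owners and avoids the barrier therefore crosses only radial edges of triangles outside $U$. The triangles on one face of the radial graph are the ends of one edge of $\mathcal V$. So the curve yields a walk in $\mathcal V-U$ between the faces of the two non-owners. ∎

**Lemma 13.** *Given a family $\mathcal B$ of $N$ paths in $G-e_0$ and an integer $m'$, one can find in time $(Nm')^{O(\sqrt{m'})}$ times a polynomial in the input length the lightest $K$-cycle that consists of $e_0$ and a concatenation of at most $m'$ members of $\mathcal B$, if there is one.*

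*Proof.* Let $e_0=s't'$. Lower the weight of each edge of $K$ by more than $w(E)$. It then suffices to find the lightest simple $s'$–$t'$ path that is a concatenation of at most $m'$ members.

Take each member in both directions. Its *body* is the member without its last vertex. Discard the members whose body contains $t'$.

A *subproblem* consists of a subfamily, an integer $j$, and a list of ordered vertex pairs called *demands*. It asks for the lightest choice of $j$ members with disjoint bodies, arranged into one nonempty concatenation for each demand. We must solve the subproblems with the full family, $j\le m'$, and the single demand $(s',t')$.

For $j\le2$ use brute force. Otherwise apply Lemma 12 to the bodies, and try all choices of:

1. at most $4\sqrt j$ listed triangles and owners for their corners, such that distinct owners have disjoint bodies and the barrier has at most $12\sqrt j+1$ faces;
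2. a coloring of these faces;
3. the demand served by each owner, and the order of the owners within each demand;
4. a color for each remaining demand;
5. numbers $j_1,j_2\le 2j/3$ that sum to $j$ minus the number of owners.

The remaining demands in item 4 are the gaps with distinct ends that the owners leave, including the demands that received no owner. For each color $i$, recurse with $j_i$, the demands of that color, and the members whose bodies lie in open faces of that color. Return the lightest combination.

Every combination has disjoint bodies and is therefore valid. Conversely, apply Lemma 12 to an optimal solution. The bodies of two consecutive non-owners avoid the barrier and are joined by an edge of $G^+$, so they lie in the same face. Each remaining demand is thus served within one color, and one of the choices finds the optimum.

The recursion has depth $O(\log m')$, and $j$ decreases geometrically. So there are always $O(\sqrt{m'})$ demands, and a call tries $(Nm')^{O(\sqrt j)}2^{O(\sqrt{m'})}$ choices. Multiplying over the levels gives the bound. ∎

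### 3.4 Putting it All Together

*Proof of Theorem 2.* Build a cycle instance by Lemma 14. If a route exists, the instance is isolated with probability at least $3/4$. Compute $\mathcal B$ by Lemma 11 and apply Lemma 13 with $m'=O(k)$. If the instance is isolated, the result is $C$, which gives a shortest route. The size bounds in §3.1 and §3.2 hold regardless of isolation, and every $K$-cycle gives a valid route.

The running time is $(k\log n)^{O(\sqrt k)}n^{O(1)}$. If $\log n\le k^2$, the first factor is $2^{O(\sqrt k\log k)}$. Otherwise its logarithm is $O((\log n)^{1/4}\log\log n)$, so it is polynomial in $n$. ∎

*Proof of Theorem 3.* Use the deterministic reduction of Lemma 14. Let $\mathcal B$ consist of all subpaths of strands of ladders that avoid $e_0$. Then $|\mathcal B|=n^{O(1)}$. By Theorem 1, $C-e_0$ is a concatenation of $O(k)$ members. Apply Lemma 13. ∎

## 4 Hardness

Recent manuscripts report slightly subexponential algorithms for 3-SAT; see the discussion in [18]. We therefore state the limit of Theorem 2 as a plain implication. It follows from known reductions.

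**Proposition 1.** *Let $0<\varepsilon<1/2$. Suppose that WRP on planar cubic graphs with unit costs and unit capacities can be solved in randomized time $2^{O(k^{1/2-\varepsilon})}n^{O(1)}$. Then 3-SAT with $\mu$ clauses can be solved in randomized time $2^{O(\mu^{1-2\varepsilon})}$.*

*Proof.* The reduction of Garey, Johnson and Tarjan [19] produces a planar cubic graph with $O(\mu^2)$ vertices that is Hamiltonian exactly if the formula is satisfiable. As observed in [1], a closed route through all vertices of such a graph is a Hamiltonian cycle. ∎

## 5 Conclusion

For polynomially bounded costs, and with randomization, planar waypoint routing admits the same running time as the algorithm of Klein and Marx for the uncapacitated problem. The reason is structural: away from $O(k)$ places, the parts of an optimal route constrain each other only in pairs.

Three questions remain open:

- Can Theorem 2 be derandomized, or extended to binary costs? Both restrictions stem from Lemma 7 alone.
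- Does the same bound hold for shortest *simple* cycles through $k$ terminals in planar graphs of arbitrary degree? Our exchange arguments use the degree bound.
- Does it hold on other surfaces? The proof of Theorem 1 uses planarity only through (P).

## A Deferred Proof from Section 1.1

**Lemma 14.** *Given a planar WRP instance, one can in deterministic polynomial time either report that it is infeasible or construct a cycle instance with $|K|\le k+1$ and the following properties. A $K$-cycle exists if and only if a route exists. Every $K$-cycle yields a route, and the lightest one yields a shortest route. If the costs are polynomially bounded and a route exists, a randomized variant gives an isolated instance with probability at least $3/4$.*

*Proof.* *Trails.* Some shortest route uses each edge at most twice, since removing two of three copies preserves connectivity and parities [1, 2]. Replace each edge $e$ by $\min\{c(e),2\}$ parallel copies and draw the result in the plane. Add an edge $e_0=st$ of cost zero, which is a loop if $s=t$. Insert its ends anywhere into the cyclic orders at $s$ and $t$. We now seek a cheapest closed trail through $e_0$ and all waypoints.

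*Non-crossing transitions.* We use the standard fact that the edges of a closed trail can be traversed so that the transitions at each vertex do not cross. To see this, start with any non-crossing pairing of the used edges at each vertex. If this gives several closed trails, then two consecutive used edges at some vertex belong to different trails. Pair these two edges with each other, and likewise their former partners. This merges the two trails and creates no crossing.

*Gadgets.* Replace each vertex of degree $\delta$ by a zero-cost grid with rows $1,\dots,\delta+2$ and columns $0,\dots,\delta$. Attach the incident edges, in their cyclic order, to the top vertices of columns $1,\dots,\delta$. Let $K$ consist of $e_0$ and, in the grid of each waypoint, the lowest edge of column $0$.

Any nonempty non-crossing pairing can be routed by vertex-disjoint paths. A pair $i<j$ runs down column $i$, along row $j-i$, and up column $j$. The exception is the pair with the smallest $i$. It runs down to row $\delta+1$, left to column $0$, down one edge, along row $\delta+2$ to column $j$, and up. It thus uses the lowest edge of column $0$.

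Split each vertex of degree four into two vertices of degree three joined by a zero-cost edge, respecting the drawing. Now each closed trail through $e_0$ and the waypoints gives a $K$-cycle of the same cost. Conversely, contracting the gadgets turns a $K$-cycle into such a trail. Keep only the component of $e_0$. If it misses an edge of $K$, report infeasibility.

*Weights.* Let $\eta$ be the number of edges, and put
$$w_0(e)=(4\eta^2+1)\,\omega(e)+\xi(e),\qquad \xi(e)\in\{1,\dots,4\eta\}.$$
Every $K$-cycle that minimizes $w_0$ also minimizes $\omega$. In the deterministic variant, take $\xi\equiv1$. In the randomized variant, choose the $\xi(e)$ independently and uniformly. By the isolation lemma [20], applied to the $\omega$-minimal $K$-cycles, the minimizer of $w_0$ is then unique with probability at least $3/4$.

Finally, subdivide each edge $e$ into three edges of weight $w_0(e)$ each, and let the middle one take over the role of $e$ in $K$. Obtain $w$ by adding $2^{-i}$ to the weight of the $i$-th edge. The additions sum to less than one, so they preserve all strict comparisons under $w_0$, and they give distinct edge sets distinct weights.

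The resulting graph is simple and $K$ is a matching. Every edge is a shortest path, because any other path between its ends contains the other two thirds of the same subdivided edge. ∎
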